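# Lariats That Do Not Untangle: A Complexity Dichotomy for Variationally Penalized Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact least squares smoothing with an $\ell_1$ penalty on the output of a fixed convolutional filter of order $k$, and we classify all filters. For an explicit family that contains the fused lasso, the subgradient lattice has $O(n^k)$ facets and the optimum can be computed in polylogarithmic parallel time. For every other filter the lattice can have $2^{\Omega(n)}$ facets, and an arithmetic circuit of any size needs depth $\Omega(\sqrt n)$ to compute the optimum. This disproves a conjecture of Mo, Shalev-Shwartz and Shártov.

We then show that standard smoothers can evaluate arbitrary Boolean circuits. Trend filtering with differences of any fixed order $k\ge2$ is P-complete, and so is univariate convex regression. For vector sequences, first differences suffice: the group fused lasso is P-hard in the plane, and its $\ell_\infty$ version is P-complete in three dimensions.

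## 1 Sub-Introduction

Two familiar ways of smoothing a sequence $y_1,\dots,y_n$ differ only in the order of a finite difference,

$$
\begin{aligned}
&\text{(Fused Lasso)} &&\min_x\ \tfrac12\|x-y\|^2+\lambda\sum_j|x_{j+1}-x_j|,\\
&\text{(Trend Filter)} &&\min_x\ \tfrac12\|x-y\|^2+\lambda\sum_j|x_{j+2}-2x_{j+1}+x_j| .
\end{aligned}
$$

Sign constraints on the same differences give isotonic regression and convex regression. The first-order problems have short exact algorithms, while the second-order problems are usually solved iteratively. We prove that the two groups differ in computational complexity.

Fix a filter $b=(b_0,\dots,b_k)$ with $k\ge1$ and $b_0b_k\ne0$, and rescale so that $\lambda=1$. Both displayed problems have the form

$$
\min_x\ \tfrac12\|x-y\|^2+\|Bx\|_1,\qquad (Bx)_j=\sum_{s=0}^k b_sx_{j+s},\quad 1\le j\le N:=n-k. \tag{1}
$$

Mo, Shalev-Shwartz and Shártov [20] solve (1) by subgradient following. Their procedure, the Untangled Lariat, constructs the gradient of

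$$
f(x_{1:k})=\min_{x_{k+1:n}}\ \tfrac12\sum_{j>k}(x_j-y_j)^2+\|Bx\|_1 .
$$

The gradient is stored as a *lattice*: a partition of $\mathbb R^k$ into polyhedra, called *facets*, on each of which it is affine. They announce a worst-case cost of $O(n^k)$ for an arbitrary filter. For second differences they conjecture that there are $O(n^2)$ facets.

We first determine the filters for which such a bound holds. The answer depends on the autocorrelation $q_s=\sum_ib_ib_{i+s}$. Let $S=\{s\ge1:q_s\neq0\}$ and $g=\gcd S$. Call $b$ *frustrated* if there is no $\eta\in\{\pm1\}$ with $\operatorname{sign}(-q_s)=\eta^{s/g}$ for all $s\in S$. Call $b$ *tame* if

$$
S=\{k\},\qquad\text{or}\qquad S=\{k/2,\,k\}\ \text{ and }\ q_k<0 .
$$

Equivalently, $b$ is unfrustrated and $S\subseteq\{k/2,k\}$.

An *arithmetic circuit* uses real constants, binary gates $+,-,\times,\div$, and sign gates, and never divides by zero. Its depth measures parallel time in exact arithmetic. Implicit constants below may depend on the filter.

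**Theorem 1.** *Fix a real filter $b$.*

1. *If $b$ is tame, then for every $y$ there is a lattice with $O(n^k)$ facets. The optimum of (1) is computed by arithmetic circuits of polynomial size and polylogarithmic depth, and in NC when $b$ and $y$ are rational.*
2. *If $b$ is not tame, then for some $y$ every lattice has $2^{\Omega(n)}$ facets. Every arithmetic circuit that computes the optimum of (1) has depth $\Omega(\sqrt n)$, regardless of its size.*

We next turn to rational inputs in the bit model. Hardness for P is with respect to NC many-one reductions. It excludes polylogarithmic time on polynomially many processors unless $\mathrm P=\mathrm{NC}$.

**Theorem 2.** *Fix a frustrated rational filter. Given $y$ and $j$, it is P-complete to decide whether the optimum of (1) has a knot at $j$, that is, whether $(Bx)_j\ne0$. This includes differences of every order $k\ge2$. The same holds for convex least squares regression on equally spaced points.*

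For $k=2$ every filter is tame or frustrated. The problem is therefore P-complete when $b_0b_2>0$ and $b_1\ne0$, and in NC otherwise.

Finally, we consider the multivariate problems of [20],

$$
\min_{x_1,\dots,x_n\in\mathbb R^d}\ \tfrac12\sum_j\|x_j-y_j\|_2^2+\sum_j\|x_{j+1}-x_j\|. \tag{2}
$$

**Theorem 3.** *With the $2$-norm penalty and any fixed $d\ge2$, it is P-hard to decide whether $x_{j+1}=x_j$ at the optimum. With the $\infty$-norm penalty and any fixed $d\ge3$, it is P-complete to decide whether a given coordinate of $x_{j+1}-x_j$ attains the norm. In the remaining dimensions the optimum can be computed in NC.*

The exact first-order methods include pooling of adjacent violators [1], the taut string [4], and dynamic programming [14, 17]. Convex regression goes back to Hildreth [13]. For trend filtering see [16, 25, 27], and for the group fused lasso see [3]. Dong, Lee and Ye [7] approximate convex programs of bounded treewidth in nearly linear time, with logarithmic dependence on the accuracy. Durfee et al. [8] decide feasibility of second-order shape constraints on a line in linear time. Our lower bounds are consistent with these results, since they concern the lattice and exact parallel computation.

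The closest earlier lower bounds use matrices designed for the purpose. This is so for the P-hardness of linear programming [6] and for the exponential regularization paths in [10, 19]. The hardness at treewidth two in [5] relies on nonconvexity. Here the objective is strongly convex, its matrix is prescribed, and only the data can be chosen.

Several ingredients have precedents. Repeated folding is the standard source of many linear regions in neural networks [22]. Storing a circuit in the digits of one number follows Karloff and Ruzzo [15]. Separating scales to suppress feedback in a quadratic program is also used in [9]. The passage from many regions to large depth follows [21, 23], and frustration is the failure of Harary's balance condition for signed graphs [12]. Our main task is to find a fold inside every filter that is not tame, and to make copies of it cooperate although influence travels in both directions.

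## 2 Abstract Folding Construction

A *network* consists of a symmetric positive definite matrix $M$, a set $Z$ of its indices called *switches*, and an *orientation* $\varepsilon_j\in\{\pm1\}$ for each switch. We regard indices as vertices and nonzero off-diagonal entries as edges. Given a *source* $p$, the *solution* $a$ minimizes $\frac12a^\top Ma-p^\top a$ subject to $\varepsilon_ja_j\le0$ on $Z$. With $v=p-Ma$, it is characterized by

$$
v_j=0\quad(j\notin Z),\qquad \varepsilon_ja_j\le0\le\varepsilon_jv_j,\quad a_jv_j=0\quad(j\in Z). \tag{3}
$$

A switch is *open* if $a_j\ne0$ and *closed* if $v_j\ne0$. The map $p\mapsto a$ is positively homogeneous. It is also $\|M^{-1}\|$-Lipschitz, because any two solutions satisfy $(a-a')^\top(v-v')\ge0$.

We write $M[F]$ for a principal submatrix, $M[F,F']$ for a general submatrix, and $e_j$ for a unit vector.

### 2.1 Stages and Folds

A *stage* is a symmetric positive definite matrix $A$ with disjoint lists of *terminals* $I=(i_1,\dots,i_r)$ and $J=(j_1,\dots,j_r)$. Its other vertices are *interior*. For a set $\sigma$ of interior vertices, put $\hat\sigma=I\cup\sigma\cup J$.

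A *linkage* in $\hat\sigma$ is a family $P$ of $r$ vertex-disjoint paths from $I$ to $J$. Its sign is that of the permutation matching starts to ends. Define the *transmission*

$$
T(\sigma)=\sum_{P}\operatorname{sign}(P)\,\det A[\sigma\setminus P]\prod_{\text{edges }ij\text{ of }P}(-A_{ij}). \tag{4}
$$

Let $H_\sigma$ be $A[\hat\sigma]$ with row $i_l$ replaced by $e_{j_l}^\top$ for each $l$. Then

$$
T(\sigma)=\det H_\sigma=\det A[\hat\sigma]\cdot\det\big(A[\hat\sigma]^{-1}[J,I]\big). \tag{5}
$$

For the first equality, expand the determinant and group permutations by their cycles through the terminals. For the second, multiply $H_\sigma$ on the right by $A[\hat\sigma]^{-1}$. Note that (4) involves neither $A[I]$ nor $A[J]$.

A *fold* is a stage whose interior is partitioned into $W,Z_+,Z_-$ so that

$$
T_+:=T(W\cup Z_+)>0>T_-:=T(W\cup Z_-),
$$

and $T(W\cup\sigma)=0$ for every other subset $\sigma$ of $Z=Z_+\cup Z_-$. The vertices of $Z$ are its switches.

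Any stage whose transmission takes both signs contains a fold. Choose two sets of opposite signs with the smallest symmetric difference, let $W$ be their intersection, and delete the interior vertices outside their union. An intermediate set with nonzero transmission would give a closer pair.

To analyze a fold we interpolate between its two states. For $\mu\in[0,1]^Z$, let $\theta_j=\mu_j$ on $Z_+$ and $\theta_j=1-\mu_j$ on $Z_-$. Let $G(\mu)$ be $A$ with each switch row $A_j$ replaced by $\theta_jA_j+(1-\theta_j)e_j^\top$. Let $H(\mu)$ be $G(\mu)$ with each row $i_l$ replaced by $e_{j_l}^\top$. Both determinants are affine in each $\mu_j$, so their values at the corners of the cube give

$$
\det G(\mu)>0,\qquad \det H(\mu)=T_+\prod_{j\in Z}\mu_j+T_-\prod_{j\in Z}(1-\mu_j). \tag{6}
$$

**Lemma 1.** *For every fold there is a vector $d$ with $d_J=0$, $(Ad)_j=0$ on $W\cup J$, and $d_j(Ad)_j<0$ on $Z$.*

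*Proof.* By (6), $H(\mu)$ is singular at some point of the open cube. Let $d$ be a nonzero kernel vector. It satisfies the first two conditions, and $\theta_j(Ad)_j=-(1-\theta_j)d_j$ on $Z$. If $d_j=0$ at a switch, then $(Ad)_j=0$ too, so $d$ stays in the kernel when $\mu_j$ alone varies. But (6) gives $\partial\det H/\partial\mu_j>0$ on the open cube. ∎

**Lemma 2.** *A fold with $r=1$ can be oriented so that the source $\tau e_I$ gives $a_J=\varphi(\tau)$, where*

$$
\varphi(\tau)=\begin{cases}t_+\tau&\tau\ge0\\ t_-\tau&\tau\le0\end{cases},\qquad t_\pm=\frac{T_\pm}{\det A[I\cup W\cup Z_\pm\cup J]} .
$$

*For $\tau>0$ the switches in $Z_+$ are open and those in $Z_-$ are closed. For $\tau<0$ the reverse holds.*

*Proof.* Let $a(\mu)=G(\mu)^{-1}e_I$ and $v(\mu)=e_I-Aa(\mu)$. Cramer's rule gives $a_J=\det H/\det G$. At a switch we have $(a_j,v_j)=\xi_j\cdot(\theta_j,1-\theta_j)$, where $\xi_j=a_j+v_j$ is continuous in $\mu$.

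We claim that $\xi_j\ne0$ on the diagonal $\mu=(u,\dots,u)$, $0\le u\le1$. Otherwise $a$ would not change when $\mu_j$ alone varies. Yet moving $\mu_j$ to $1$ or to $0$ makes $\det H$ equal to $T_+u^{|Z|-1}\ge0$ or to $T_-(1-u)^{|Z|-1}\le0$. These are not both zero, so $a_J$ does change.

Thus $\xi_j$ has a constant sign on the diagonal. Set $\varepsilon_j=-\operatorname{sign}\xi_j$ on $Z_+$ and $\varepsilon_j=\operatorname{sign}\xi_j$ on $Z_-$. Then $a(\mathbf 1)$ satisfies (3) for $\tau=1$, and $-a(\mathbf 0)$ satisfies it for $\tau=-1$. Homogeneity completes the proof. ∎

### 2.2 Doubling the Number of Solutions

A *chain* is a positive definite matrix $M$ made of $m$ copies of a fold, with terminals $I_i,J_i$ in copy $i$. The only entries between different copies form an invertible block $C=M[J_i,I_{i+1}]$ and its transpose.

A chain is itself a stage from $I_1$ to $J_m$. Each path of a linkage meets each terminal list exactly once, so (4) factors as

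$$
T_{\rm chain}(\sigma_1,\dots,\sigma_m)=\det(-C)^{m-1}\prod_iT(\sigma_i), \tag{7}
$$

where all intermediate terminals are retained.

**Lemma 3.** *A chain has an orientation and $2^m$ sources, agreeing outside $I_1$, with the following property. For each choice of $Z_+$ or $Z_-$ in every copy, one source opens the chosen switches and closes all others.*

*Proof.* Call a vector $a$ *admissible* if $(Ma)_j=0$ at every non-switch outside $I_1$. To a switch $j$ associate the point $(a_j,-(Ma)_j)$. The switch condition in (3) describes an L-shaped curve with a horizontal and a vertical arm. For now, allow its corner to lie anywhere in the plane.

We choose corners and orientations copy by copy. After copy $i$ we will have $2^i$ admissible vectors that vanish on later copies, one for each choice in the first $i$ copies. Each lies strictly on the horizontal arm at its chosen switches, and strictly on the vertical arm at the other switches of these copies. We start from the zero vector.

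Given such a vector $a$, define $d^a$ to equal the vector $d$ of Lemma 1 on copy $i+1$ and to vanish on later copies. On earlier copies require $d^a_j=0$ at the unchosen switches. Require also that $(Md^a)_j=0$ at their other vertices and on $I_{i+1}$, always excepting $I_1$. For $i=0$ nothing is required. For $i\ge1$ the equations on $I_{i+1}$ determine $d^a$ on $J_i$, since $C$ is invertible. The remaining system has the matrix $H_\sigma$ of the first $i$ copies, which is invertible by (5) and (7).

For a common small $\delta>0$, each $a+\delta d^a$ is admissible and lies strictly on the same arms as $a$ in the first $i$ copies. At a switch $j$ of copy $i+1$, all old vectors are at $(0,0)$. All new vectors are at the point $(\delta d_j,-\delta(Ad)_j)$, whose coordinates are nonzero and have the same sign.

- If $j\in Z_+$, take the corner $(\delta d_j,0)$ and $\varepsilon_j=\operatorname{sign}d_j$.
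- If $j\in Z_-$, take the corner $(0,-\delta(Ad)_j)$ and $\varepsilon_j=-\operatorname{sign}d_j$.

The old vectors now realize $Z_+$ in copy $i+1$ and the new ones realize $Z_-$. This completes the induction.

Finally, collect the corners into vectors $a^c,v^c$ that vanish off the switches. Then $a-a^c$ solves (3) for the source $(Ma)|_{I_1}-Ma^c-v^c$, where the first term is extended by zero. Only that term depends on $a$. ∎

### 2.3 Computing with Folds

For $\rho>0$, define the reflection

$$
R_h(z)=\begin{cases}z&z\le h\\ h-\rho(z-h)&z\ge h .\end{cases}
$$

Appendix A proves that reflections can evaluate circuits.

**Lemma 4.** *Let $\rho$ be rational and lie in a fixed compact subset of $(0,\infty)$. From $\rho$ and a Boolean circuit one can compute in NC rationals $h_1,\dots,h_m$ of magnitude $2^{O(m)}$, with $m$ linear in the circuit size, such that the iterates $z_1=0$, $z_{i+1}=R_{h_i}(z_i)$ satisfy $|z_m-h_m|\ge2^{-O(m)}$. Moreover, $z_m<h_m$ exactly when the circuit evaluates to true.*

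By Lemma 2, one fold performs one reflection. In a chain, however, later folds act back on earlier ones. We weaken this feedback with *links*: paths with diagonal entries $q_0$ and edge entries $q_*$, where $q_0>2|q_*|>0$.

A *cascade* consists of $m$ copies of a fold with $r=1$. Links of $\ell$ new vertices join $J_i$ to $I_{i+1}$, precede $I_1$, and follow $J_m$. The attaching edges also have entry $q_*$. A link *suits* the fold if one copy, with an infinite link attached at each terminal, has a quadratic form that is positive on nonzero square-summable vectors.

**Lemma 5.** *Fix a rational fold with $r=1$ and a rational link that suits it. From a Boolean circuit one can compute in NC an oriented cascade with $\ell$ even, a rational source, and a switch that is closed if the circuit is true and open otherwise. If the fold has one switch, all orientations can be $+1$.*

*Proof.* Eliminate the link vertices by Gaussian elimination. The pivots along a link decrease from $q_0$ and stay at least $q_0/2$. Each copy becomes

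$$
A_\ell=A-\kappa_\ell\,(e_Ie_I^\top+e_Je_J^\top),\qquad \kappa_\ell\uparrow\kappa_\infty .
$$

Consecutive copies are coupled by an entry $-\gamma$, where $0<|\gamma|\le|q_*|(2|q_*|/q_0)^\ell$.

Extend a vector on the fold along two infinite links by the geometrically decaying solution of the link equations. The quadratic form of the extension equals that of $A_\infty$. Hence $A\succeq A_\ell\succeq A_\infty\succ0$. By (4), $A_\ell$ is a fold with the same $T_\pm$. Its slopes $t_\pm$ are therefore bounded above and away from zero in magnitude, uniformly in $\ell$.

Orient every copy by Lemma 2. Reversing all orientations replaces $\varphi(\tau)$ by $-\varphi(-\tau)$, which works equally well below. This gives the last assertion of the lemma. Since the two slopes have opposite signs, we can write

$$
\operatorname{sign}(\gamma)\,\varphi(\tau)=\omega\,t\,R_0(\omega\tau)
$$

with $\omega\in\{\pm1\}$ and with $t,\rho$ in a fixed compact subset of $(0,\infty)$.

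Take the $h_i$ from Lemma 4, and put $h_0=0$ and $p_i=\omega t^i(h_{i-1}-h_i)$. Apply the source $|\gamma|^ip_i$ at $I_i$, and write the solution on copy $i$ as $|\gamma|^ia^{(i)}$. By homogeneity, $a^{(i)}$ is the solution of $A_\ell$ for the source

$$
\big(p_i+\operatorname{sign}(\gamma)\,a^{(i-1)}_J\big)e_I+\gamma|\gamma|\,a^{(i+1)}_Ie_J,\qquad a^{(0)}=a^{(m+1)}=0. \tag{8}
$$

Define $\bar a^{(i)}$ by the same recursion without the last term. By induction, its input at $I$ is $\tau_i=\omega t^i(z_i-h_i)$. In particular, $R:=\max_i\|\bar a^{(i)}\|\le2^{O(m)}$.

Let $K=\max(1,\|A_\infty^{-1}\|)$ and $E_i=\|a^{(i)}-\bar a^{(i)}\|$. The Lipschitz bound gives

$$
E_i\le K\big(E_{i-1}+\gamma^2(E_{i+1}+R)\big),\qquad E_0=E_{m+1}=0 .
$$

Thus $E=\max_iE_i/(2K)^i$ satisfies $E\le E/2+2K^2\gamma^2E+\gamma^2R/2$. When $\gamma^2\le1/(8K^2)$, we get $E\le2\gamma^2R$.

For a large enough even $\ell=O(m)$, the true input to the last copy therefore has the sign of $\tau_m$. That copy has no feedback term in (8). By Lemma 2, each of its switches is open for one sign of the input and closed for the other. Choose $\ell$ large enough for both the circuit and its negation, and encode whichever makes "closed" mean "true". All quantities are obtained by rational linear algebra and powering, which are in NC [2, 11]. ∎

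The solution in Lemma 5 solves a nonsingular rational system of polynomial size. By Cramer's rule, the nonzero entries of $a$ and $v$ have magnitude between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, for a polynomial known in advance. We use this to choose small constants without knowing the solution.

## 3 Derived Folds

The matrix $Q=BB^\top$ is positive definite and has entries $Q_{ij}=q_{|i-j|}$. The optimality conditions of (1) are $x=y-B^\top\alpha$ and

$$
w=c-Q\alpha,\qquad \alpha_j\in\partial|w_j|\quad\text{for all }j, \tag{9}
$$

where $w=Bx$ and $c=By$. Every $c$ arises from some $y$, which can be found by solving a triangular system.

Any network whose matrix is a principal submatrix $Q[V]$ can be embedded in (9). Put

$$
(\alpha^0_j,w^0_j)=\begin{cases}(1,1)&j\notin V\\(0,0)&j\in V\setminus Z\\(\varepsilon_j,0)&j\in Z\end{cases},\qquad c=Q\alpha^0+w^0+\delta p, \tag{10}
$$

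where vectors on $V$ are extended by zero. Suppose that $\delta>0$ satisfies $\delta\|a\|_\infty<1$ and $\delta\|Qa\|_\infty<1$. Then (3) shows that

$$
\alpha=\alpha^0+\delta a,\qquad w=w^0+\delta(p-Qa)
$$

solves (9). Closed switches and indices outside $V$ are knots. Open switches and non-switches in $V$ have $|\alpha_j|<1$ and $w_j=0$.

We therefore look for folds of the form $Q[V]$, where $V$ is a finite set of integers. We require that

$$
I=V\cap[\min V,\ \min V+k),\qquad J=V\cap(\max V-k,\ \max V],\qquad J\text{ is a translate of }I. \tag{11}
$$

Translates placed so that $I_{i+1}=J_i+k$ then form a chain. Indeed, only $J_i$ and $I_{i+1}$ interact, and their coupling block is triangular with diagonal $q_k\ne0$.

### 3.1 Second Differences

Here $(q_0,q_1,q_2)=(6,-4,1)$. Take $V=\{0,2,3,4,6\}$, with terminals $0$ and $6$ and the single switch $3$. The only paths are $0,2,4,6$ and $0,2,3,4,6$, so

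$$
T(\{2,4\})=-1,\qquad T(\{2,3,4\})=-6+16=10 .
$$

This is a fold. A knot at position $3$ reverses the sign with which a perturbation passes from left to right.

### 3.2 Frustrated Filters

Let $\chi(s)=\operatorname{sign}(-q_s)$. Consider the homomorphism $(n_s)\mapsto\prod_s\chi(s)^{n_s}$ on $\mathbb Z^S$. If it equaled $1$ whenever $\sum_sn_ss=0$, it would factor through $g\mathbb Z$, and $b$ would be unfrustrated. A frustrated filter therefore has two multisets of elements of $S$ with equal sums and opposite products of $\chi$.

Use each multiset as the steps of an increasing path from $0$. Insert the same number of extra steps of length $k$ into both paths, including one at each end and one between any two original steps. The paths have a common endpoint. Neither has a chord, because two consecutive steps add up to more than $k$.

By (4), the two paths have transmissions of opposite signs. Their union satisfies (11) and contains a fold with $r=1$.

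Every filter that annihilates linear sequences is frustrated. To see this, consider

$$
\hat q(\vartheta)=\Big|\sum_sb_se^{\mathrm is\vartheta}\Big|^2=q_0+2\sum_{s\in S}q_s\cos s\vartheta ,
$$

which vanishes to fourth order at $0$. If $b$ were unfrustrated, evaluating at $0$ or at $\pi/g$ would give $q_0\ge2\sum_S|q_s|$. Then $\hat q(0)=0$ would force $q_s<0$ throughout $S$. This gives $\hat q''(0)>0$, a contradiction.

### 3.3 Unfrustrated Filters That Are Not Tame

Now the sign of a path depends only on its endpoints. We therefore take $r=2$ and obtain opposite signs by exchanging the ends of two paths.

Let $s$ be the largest element of $S\setminus\{k/2,k\}$. Start two tokens at $I=\{0,s\}$, and keep every vertex they visit. When the tokens are at $u<u'$, we allow two moves.

- An *ordinary move* advances $u$ to $u+k$.
- A *special move*, allowed when $u+s\ne u'$, advances $u$ to $u+s$ and then to $u+s+k$, and advances $u'$ to $u'+k$.

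Both moves preserve the invariant that $u'-u<k$ and all other kept vertices are at most $u'-k$. We begin and end with two ordinary moves, and precede every special move by an ordinary one.

We claim that the token paths form the only linkage from $I$ to the current pair. After an ordinary move, $u+k$ can only be reached from $u$, since $u'$ is the other endpoint. The claim then follows by induction.

After a special move, the two new endpoints must be reached from $\{u+s,u'\}$. The larger endpoint is adjacent only to its own predecessor, so both final edges are forced. Remove them. Because the preceding move was ordinary, the predecessor of $u+s$ is either $u$ or $u'-k$. In the first case induction applies. In the second case $u'-u>s$, and the predecessor of $u'$ must be $u$. The two edges then have lengths

$$
k+s-(u'-u)\qquad\text{and}\qquad u'-u .
$$

Both lie strictly between $s$ and $k$, so both equal $k/2$ by the choice of $s$. But their sum is $k+s$. This proves the claim.

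Modulo $k$, an ordinary move changes nothing, and a special move adds $s$ to one token. Ordinary moves let us choose which token. Since $s\ne k/2$, its order $\nu$ in $\mathbb Z_k$ is at least $3$. Move the second token from residue $s$ to $(\nu-1)s$, then the first from $0$ to $s$, and then the second to $0$. The residues never coincide, and they end up exchanged.

Ordinary moves now bring the tokens to $J=\{tk,tk+s\}$ for some $t$. The same $J$ is reached without an exchange by ordinary moves alone. In both linkages the product of the edge weights $-q_{|i-j|}$ has sign $\eta^{2tk/g}=1$, while the permutation signs are opposite. The union of the two vertex sets satisfies (11) and contains a fold with $r=2$.

In summary, every filter that is not tame has a fold satisfying (11), and every frustrated filter has one with $r=1$.

## 4 High-Order Variational Penalties

We first express the lattice in terms of (9). Split $B=[B_0\ B_1]$ after its first $k$ columns, and let $y'=y_{k+1:n}$. The square matrix $B_1$ is invertible. The matrix $B_0$ vanishes below its first $k$ rows, which form an invertible block. The optimality conditions defining $f$ are

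$$
w=B_0x_{1:k}+B_1y'-B_1B_1^\top\alpha,\qquad\alpha_j\in\partial|w_j|,\qquad\nabla f(x_{1:k})=B_0^\top\alpha. \tag{12}
$$

The substitution $y_{1:k}=x_{1:k}+B_0^\top\alpha$ turns these into (9). So varying $x_{1:k}$ gives the same pairs $(\alpha,w)$ as varying $c_{1:k}$ freely while the rest of $c$ stays fixed.

### 4.1 Tame Filters

For a tame filter, (9) splits over the residue classes modulo $g$. Number each class consecutively, and negate alternate coordinates if necessary. Its matrix then has nonpositive off-diagonal entries and bandwidth $k/g\le2$.

Fix $c$, and consider solutions of (9) on an interval $E$ of one class, with arbitrary values of $\alpha$ outside $E$. Put $\pi_j=q_0\alpha_j+w_j$ on $E$ and $\pi_j=\alpha_j$ outside. On $E$, both $\alpha_j$ and $w_j$ are nondecreasing functions of $\pi_j$.

**Lemma 6.** *If two such solutions have $\pi_j>\pi'_j$ at some $j\in E$, then a path on which $\pi>\pi'$ leads from $j$ to a vertex outside $E$.*

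*Proof.* Suppose that the component $K$ of $j$ in $\{\pi>\pi'\}$ lies in $E$, and let $d=\alpha-\alpha'$. We have $d\ge0$ on $K$ and $d\le0$ on its outside neighbors. Therefore

$$
0\le(w-w')_K\le-Q[K]\,d_K .
$$

Multiplying by $d_K^\top$ gives $d_K=0$. Then $w_K=w'_K$, which contradicts $\pi_j>\pi'_j$. ∎

If just one boundary value increases, Lemma 6 shows that every $\operatorname{sign}w_j$ is nondecreasing. Hence at most $2|E|+1$ sign patterns occur as that value varies.

Apply this to the indices beyond the first $k$. With bandwidth one, each of the $k$ classes has one varying boundary value and $O(n)$ patterns. With bandwidth two, fix the first index $j$ of the interval with $w_j\ne0$, if there is one, and its sign. This determines $\alpha_j$, so the indices after $j$ have only one varying boundary value, $\alpha_{j-1}$. Each of the $k/2$ classes thus has $O(n^2)$ patterns.

The first $k$ signs contribute a factor of at most $3^k$, which gives $O(n^k)$ patterns in total. On the polyhedron where a given pattern holds, (12) determines $\alpha$ as an affine function of $x_{1:k}$. This proves the facet bound in Theorem 1(1). The parallel algorithm is given in Appendix B.

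### 4.2 Exponential Lattices

Suppose that $b$ is not tame. Place a chain of $m=\Omega(n)$ folds in $[1,N]$, starting at index $1$. Embed the sources of Lemma 3 by (10), with a common $\delta$. We obtain $2^m$ inputs that share $y'$ and have distinct sets of knots. It remains to show that they give distinct affine pieces of $\nabla f$.

In each of these solutions, every index has $|\alpha_j|<1$ or $w_j\ne0$. The set $F=\{j:w_j=0\}$ therefore persists under small changes of $(x_{1:k},y')$, and $\alpha$ is locally affine in these variables. By (12), the derivative of $\alpha_{I_1}$ with respect to $B_1y'$ consists of the rows $I_1$ of

$$
X=\big((B_1B_1^\top)[F]\big)^{-1},
$$

padded with zero columns outside $F$.

We claim that the column of every open switch $j$ is nonzero. Deleting $j$ from $F$ changes the inverse to $X-X_{\cdot j}X_{j\cdot}/X_{jj}$ on the remaining indices. If $X[I_1,j]=0$, this leaves $\det X[J_m,I_1]$ unchanged. On the other hand, $(B_1B_1^\top)[F]$ differs from $Q[F]$ only in its $I_1\times I_1$ block, by (11). So this minor has the sign of $T_{\rm chain}\ne0$, by (5). By (7), deleting $j$ either makes the minor zero or reverses its sign. This proves the claim.

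The derivative thus identifies the open switches, so the $2^m$ affine maps have pairwise distinct derivatives in $y'$. For a generic nearby $y'$ they remain distinct as functions of $x_{1:k}$, and each is valid on an open set. Since $\nabla f$ is an invertible linear function of $\alpha_{1:k}$, every lattice has at least $2^m$ facets.

For second differences, Section 3.1 gives $2^{\lfloor(n-1)/8\rfloor}$ affine pieces already for the first dual variable. This is the function whose facets were conjectured in [20] to number $O(n^2)$.

### 4.3 Parallel Depth

Consider an arithmetic circuit for the optimum, and append constant depth so that it outputs $\operatorname{sign}(Bx)$. Let $D$ be the total depth. At most $n2^{D+1}$ gates affect the outputs. Fix $y'$ as above and vary $y_{1:k}$.

We refine $\mathbb R^k$ one level at a time according to the values of the sign gates. On each current part, the input to a sign gate of the next level is a rational function whose numerator and denominator have degree at most $2^D$. For fixed $k$, any $L$ polynomials of degree at most $\Delta$ in $k$ variables realize $O(L\Delta)^k$ sign vectors [24]. Each level therefore multiplies the number of parts by at most $O(n4^D)^k$.

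The circuit has $2^{\Omega(n)}$ different outputs, so $D(D+\log n)=\Omega(n)$. Hence $D=\Omega(\sqrt n)$, which completes Theorem 1(2).

### 4.4 P-Completeness

Let $b$ be rational and frustrated. Use the fold of Section 3.2, with links formed by steps of length $k$, so that $q_*=q_k$. A frustrated filter has at least three nonzero entries, and hence

$$
q_0>b_0^2+b_k^2\ge2|q_k| .
$$

The quadratic form on square-summable sequences is $\|b*a\|^2$. It is positive for $a\ne0$, because $\hat q$ has finitely many zeros per period. Thus the link suits the fold.

The cascade of Lemma 5 is a principal submatrix of $Q$. Embed it by (10) with $\delta=2^{-\mathrm{poly}}$, and solve $By=c$ in NC. The designated switch is a knot exactly when the circuit is true. Membership in P follows from the exact polynomial-time solvability of convex quadratic programs [18].

Convex regression minimizes $\|x-y\|^2$ subject to $Bx\ge0$, where $B$ takes second differences. The inclusion in (9) becomes $\alpha_j\le0\le w_j$ with $\alpha_jw_j=0$. The fold of Section 3.1 has one switch, so we may take all orientations to be $+1$. The same reduction then works with the three base points in (10) replaced by $(0,1)$, $(-1,0)$ and $(0,0)$. This proves Theorem 2.

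Hardness also extends to the composite penalty proposed in [20], which adds $\lambda_1\sum_j|x_{j+1}-x_j|$ to the second-order penalty. Given a hard instance, add to $y$ a linear trend of slope greater than $2\|y\|_2$. Since $\|x\|_2\le\|y\|_2$, the optimum becomes strictly increasing. Adding $\lambda_1(e_n-e_1)$ to the data makes the same sequence optimal for the composite penalty.

## 5 Variationally Penalized Multivariate Regression

For (2), put $w_j=x_{j+1}-x_j$ and $c_j=y_{j+1}-y_j$. The optimality conditions are

$$
w=c-L\alpha,\qquad\alpha_j\in\partial\|w_j\|,\qquad(L\alpha)_j=2\alpha_j-\alpha_{j-1}-\alpha_{j+1}, \tag{13}
$$

with $\alpha_0=\alpha_n=0$. We build a fold from directions tangent to the dual unit ball.

Choose coplanar rational vectors $u^0,u^1,u^2$ of equal length with

$$
\langle u^0,u^1\rangle\langle u^1,u^2\rangle>0>\langle u^0,u^2\rangle , \tag{14}
$$

and a nonzero rational $\nu\perp u^1$ in their plane. A stage occupies three consecutive positions, which carry the directions $u^0$, $u^1$ and $u^2$. The middle position also carries $\nu$. Between stages, and at both ends, put an even number of positions carrying $u^0,u^2,\dots,u^0,u^2$. Write $u_j$ for the direction other than $\nu$ at position $j$.

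Give each direction at each position a scalar coefficient, and let $U$ map the coefficients to the resulting vector sequence. The network has matrix $M=U^\top LU$, and its switches are the coefficients of $\nu$. By (4), the transmissions without and with the switch are

$$
\langle u^0,u^1\rangle\langle u^1,u^2\rangle\qquad\text{and}\qquad2\|u^1\|^2\|\nu\|^2\langle u^0,u^2\rangle .
$$

The stage is therefore a fold with one switch.

Its links have $q_0=2\|u^0\|^2$ and $q_*=-\langle u^0,u^2\rangle$. By (14), $u^0$ and $u^2$ are not parallel, so $q_0>2|q_*|>0$. They suit the fold, since the quadratic form is $\sum_j\|(Ua)_{j+1}-(Ua)_j\|^2$. Lemma 5 applies with all orientations $+1$.

Given its source $p$ and solution $a$, put $\tilde p=U(U^\top U)^{-1}p$ and $\tilde v=\tilde p-LUa$. Then $U^\top\tilde v=v$. Thus $\tilde v_j\perp u_j$ at every position. At a middle position, $\langle\tilde v_j,\nu\rangle$ is nonnegative and complementary to the nonpositive coefficient of $\nu$.

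For base points $\alpha^0,w^0$ specified below, we take the data $c=L\alpha^0+w^0+\delta\tilde p$. The pair

$$
\alpha=\alpha^0+\delta Ua,\qquad w=w^0+\delta\tilde v \tag{15}
$$

satisfies the linear equation in (13). It remains to check the subgradient condition.

### 5.1 The $\infty$-Norm Penalty

In $\mathbb R^3$ take

$$
u^0=e_1-e_2,\qquad u^1=e_1-e_3,\qquad u^2=e_2-e_3,\qquad\nu=e_1-2e_2+e_3 .
$$

If $u_j=e_l-e_{l'}$, put $\alpha^0_j=(e_l+e_{l'})/2$. Put $w^0_j=(1,1,1)$ at middle positions and $w^0_j=e_l+e_{l'}$ elsewhere. Let $\delta=2^{-\mathrm{poly}}$ be small.

Away from middle positions, $\alpha_j$ lies between $e_l$ and $e_{l'}$, and these two coordinates of $w_j$ are equal, positive and largest in magnitude. At a middle position, $\alpha_j$ is a probability vector and $w_{j,1}=w_{j,3}\ge w_{j,2}>0$. The inequality $w_{j,3}\ge w_{j,2}$ is strict exactly when the switch is closed, and then $\alpha_{j,2}=0$.

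So (15) solves (13) exactly. At the designated switch, the second coordinate attains the norm precisely when the circuit is false. The problem is a convex quadratic program, so it is P-complete.

### 5.2 The $2$-Norm Penalty

In $\mathbb R^2$ take

$$
u^0=(3/5,\ 4/5),\qquad u^1=(1,0),\qquad u^2=(3/5,\ -4/5),\qquad\nu=(0,1) .
$$

Let $\alpha^0_j$ be a unit normal to $u_j$, equal to $\nu$ at middle positions. Let $R=2^{\mathrm{poly}}$ bound all $\|(Ua)_j\|$ and $\|\tilde v_j\|$, and assume $\delta R<1$. Put $w^0_j=0$ at middle positions and $w^0_j=\delta R\,\alpha^0_j$ elsewhere.

In (15), each $w_j$ is a nonnegative multiple of $\alpha_j^0$ of length at most $2\delta R$. Also $\|\alpha_j\|^2\le1+\delta^2R^2$, and $\|\alpha_j\|\ge1$ whenever $w_j\ne0$. Let $\alpha'_j$ be the projection of $\alpha_j$ onto the unit disc, and let $w'_j=\|w_j\|\alpha'_j$. Then

$$
\alpha'_j\in\partial\|w'_j\|,\qquad\|\alpha'_j-\alpha_j\|\le\tfrac12\delta^2R^2,\qquad\|w'_j-w_j\|\le2\delta^2R^2 .
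$$

Thus $(\alpha',w')$ solves (13) for data within $4\delta^2R^2$ of $c$ at each position. The solution of (13) is $O(n^2)$-Lipschitz in $c$, by monotonicity of subgradients and $\|L^{-1}\|=O(n^2)$. The true solution is therefore within $O(n^3\delta^2R^2)$ of (15).

If the designated switch is closed, (15) has $\|w_j\|\ge\delta\,2^{-\mathrm{poly}}$. If it is open, (15) has $\|\alpha_j\|^2\le1-\delta\,2^{-\mathrm{poly}}+\delta^2R^2$. For a small enough $\delta$ of polynomial bit length, the true solution has $w_j\ne0$ in the first case. In the second it has $\|\alpha_j\|<1$, which forces $w_j=0$. This proves P-hardness.

Both constructions extend to higher dimensions by appending zero coordinates to the data. For $d=1$, problem (2) is the fused lasso. For $d=2$, the identity $\|z\|_\infty=\frac12(|z_1+z_2|+|z_1-z_2|)$ splits the $\infty$-norm problem into two fused lasso problems. Theorem 1(1) now completes Theorem 3.

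## 6 Concluding Remarks

We have established the following.

- The $O(n^k)$ bound on the subgradient lattice holds exactly for tame filters. Every other filter has exponential lattices.
- The same criterion separates polylogarithmic arithmetic depth from depth $\Omega(\sqrt n)$, with no complexity assumption.
- High-order trend filtering and univariate convex regression are P-complete.
- Multivariate fusion is P-hard from dimension two for the $2$-norm, and from dimension three for the $\infty$-norm.

The hard instances use data at exponentially many scales of magnitude. They give no lower bound for noisy data or moderate accuracy, so they are compatible with the small lattices observed in [20]. They also leave room for fast sequential algorithms that avoid the lattice.

One case of the classification remains open in the bit model. For $k\ge3$ there are filters that are neither tame nor frustrated. Theorem 1(2) applies to them, but their folds have $r=2$, and we have not shown that they all give P-complete problems.

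## Appendix A: Evaluating Circuits by Reflections

We prove Lemma 4. The difficulty is that a reflection scales its two sides differently. We compensate by reflecting every possible state exactly twice.

Let $P'<P$ be the two largest points of a finite set. A reflection at a suitable $h\in(P',P)$ fixes the other points and sends $P$ to any prescribed point of $\big(P'-\rho(P-P'),\,P\big)$. Put $u=1/(1+\rho)$ and $u'=-\rho u/2$. Starting from $\{0,1,2\}$, we can therefore make the five moves

$$
2\to u,\qquad1\to u,\qquad u\to u',\qquad0\to u'/2,\qquad u'/2\to u' .
$$

Each starting point is reflected twice and ends at $u'$. The last reflection affects only the image of $0$. Shift that reflection point by $\rho^2\zeta/(1+\rho)$. The composite map then satisfies

$$
d+\xi\ \longmapsto\ u'+\rho^2\big(\xi+\zeta\cdot\mathbf 1[d=0]\big),\qquad d\in\{0,1,2\},\quad|\xi|,|\zeta|\le\xi_0. \tag{16}
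$$

The reflection points avoid the three trajectories and depend continuously on $\rho$. Hence $\xi_0\in(0,1/4]$ can be chosen uniformly over the given compact set.

Circuit evaluation is P-complete for topologically ordered NOR gates $1,\dots,G$ with at most two inputs each [11]. A gate without inputs is true, and gate $G$ is the output. Fix an integer $\beta\ge2$ with $2/(\beta-1)\le\xi_0$, and define

$$
X_i=\sum_{l\ge i}\beta^{\,i-l}\cdot\#\{\text{true inputs of gate }l\text{ among gates }1,\dots,i-1\},\qquad
\zeta_i=\sum_{l:\ i\text{ feeds }l}\beta^{\,i-l}.
$$

Then $X_1=0$ and $X_i=d_i+\xi_i$, where $d_i\in\{0,1,2\}$ counts the true inputs of gate $i$ and $0\le\xi_i,\zeta_i\le\xi_0$. Gate $i$ is true exactly when $d_i=0$, so

$$
X_{i+1}=\beta\big(\xi_i+\zeta_i\cdot\mathbf 1[d_i=0]\big).
$$

By (16), this update consists of five reflections followed by the increasing affine map $\psi(z)=\beta(z-u')/\rho^2$. The reflection points depend only on $\rho$ and the wiring.

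Since $R_h\circ\psi=\psi\circ R_{\psi^{-1}(h)}$, all applications of $\psi$ can be moved to the end. Replace the five points for gate $i$ by their images under $\psi^{-(i-1)}$. Put $m=5(G-1)+1$ and $h_m=\psi^{-(G-1)}(1/2)$. Then

$$
z_m-h_m=(\rho^2/\beta)^{G-1}\,(X_G-1/2).
$$

We have $X_G\le1/4$ if the circuit is true and $X_G\ge1$ otherwise. Each $h_i$ has magnitude $2^{O(m)}$ and is computed separately by powering and summation, hence in NC. ∎

## Appendix B: A Parallel Algorithm for Tame Filters

We use the setting of Lemma 6. We first show that an interval $E$ has polynomially many patterns $\operatorname{sign}w$, even when the boundary values at both ends vary.

Suppose that for two solutions, $\pi-\pi'$ alternates strictly in sign at five indices $i_1<\dots<i_5$ of $E$ with the same parity. By Lemma 6, each of $i_2,i_3,i_4$ has a path of its own sign that leaves $E$. Fix these three paths. Their steps have length at most two, so each meets every pair of consecutive indices between its start and its exit.

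If two paths of opposite signs both traverse an interval, the signs on that interval alternate, and indices of equal parity have equal signs. So two such paths cannot both traverse any $[i_l,i_{l+1}]$. Now let $l\in\{2,3\}$, and consider the paths from $i_l$ and $i_{l+1}$.

- If both exit on the left, both traverse $[i_{l-1},i_l]$.
- If both exit on the right, both traverse $[i_{l+1},i_{l+2}]$.
- If the first exits on the right and the second on the left, both traverse $[i_l,i_{l+1}]$.

Thus the first exits on the left and the second on the right. Taking $l=2$ and $l=3$ gives opposite exits for the path from $i_3$, a contradiction.

It follows that the sets $\{j:w_j>0\}$, restricted to either parity, have VC dimension at most four. The same holds for $\{j:w_j<0\}$. A set system of VC dimension at most four on $n$ points has $O(n^4)$ members [26]. Hence $E$ has $O(n^{16})$ patterns.

The algorithm computes the list of patterns for every interval in a balanced binary tree, from the leaves upward. A pattern on an interval restricts to a pattern on each half. It therefore suffices to test, in parallel, all concatenations from the two lists.

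To test a candidate, set $\alpha_j$ equal to the prescribed sign wherever that sign is nonzero, and set $w_j=0$ elsewhere. Solving this positive definite system expresses $\alpha$ and $w$ as affine functions of at most four boundary values. This takes polylogarithmic depth and polynomial size [2].

The remaining conditions are $O(n)$ strict or weak linear inequalities in those values. By Helly's theorem, they are feasible exactly when every five of them are. Each such test has constant size, and all can run in parallel.

At the root, set the boundary values to zero and select the pattern that satisfies its inequalities. This gives $\alpha$, and then $x=y-B^\top\alpha$. There are $O(\log n)$ levels, each of polynomial size and polylogarithmic depth, both for arithmetic circuits and in the bit model. This completes Theorem 1(1). ∎
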